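# A Short Proof of the Full Autonomy Property for the Carrier-Vehicle Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the full autonomy property of Erdoğan and Yıldırım for the Carrier-Vehicle Traveling Salesman Problem. As in their work, the Vehicle is at least as fast as the Carrier and visits one target point per flight. The property states that, in some optimal solution, the flight to a target point sufficiently far from its predecessor and its successor uses the entire autonomy, with neither vehicle waiting. Our proof consists of one triangle inequality and one extremal argument, and it needs the distance condition on only one of the two sides. We also show that synchronization at all target points, a claim on which the original proof relies, can fail. We prove a corrected version that suffices for the associated optimality cuts.

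*Key words:* traveling salesman problem; carrier-vehicle systems; structural properties; optimality cuts

## 1. Introduction

A ship that carries a drone can serve distant locations without sailing to each of them. The ship, called the Carrier, is slow and has unlimited range. The drone, called the Vehicle, is fast but can stay in the air only for a limited time, its autonomy. The Carrier-Vehicle Traveling Salesman Problem (CVTSP) asks for an order of the target points, and a take-off and a landing point for each of them, that minimize the duration of the mission.

The version with a fixed order goes back to Garone et al. (2008), and the CVTSP to Garone et al. (2010). Exact methods are given by Gambella et al. (2018) and Poikonen and Golden (2019). Erdoğan and Yıldırım (2020), henceforth EY, analyze the structure of optimal solutions and use it to strengthen a conic formulation. Their analysis culminates in their Propositions 3 and 4, which we take as their main theorem and call the *full autonomy property*. It says that, in some optimal solution, a target point far from its neighbors is served by a synchronized flight of maximum length.

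The proof in EY rests on five preliminary results. Two concern synchronization, two concern the reach of the Vehicle, and one bounds the height of a triangle by Heron's formula. It then treats collinear and noncollinear trajectories separately. We know of no other proof. Further valid inequalities for the CVTSP are developed by Li et al. (2025) and Vieira et al. (2025). We have seen only abstracts and excerpts of these two papers, and we claim no priority for the cuts in Section 3.

Related ideas appear in other delivery models. For a truck moving at constant speed on a fixed line, Krizanc et al. (2024) observe that the earliest feasible launch of a drone uses its full range. Our Lemma 2 is an analogue for a Carrier that chooses its route and may wait. Huynh and Mitchell (2026) synchronize the handoffs in a relay of drones by modifying them one at a time, as EY do for flights and as we do below.

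Our main contribution is a proof of the full autonomy property from a single principle: *take off as early as possible without lengthening the mission*. Of the five preliminary results, we keep only the two on the reach of the Vehicle, which we reprove in one line. Everything else is replaced by Lemma 2. The conclusion is also stronger, since one distant neighbor suffices where EY require two.

Avoiding the synchronization results also repairs the proof. We show that Lemma 1, Proposition 1, and Corollary 1 of EY are false as stated, and we supply a substitute. All references to EY, including this correction, concern their manuscript dated April 25, 2020.

Section 2 defines the problem, proves the main theorem, and then turns to synchronization. Section 3 derives optimality cuts, and Section 4 concludes.

## 2. Problem Definition and Structural Properties

### 2.1. Problem Definition

We use the model of EY, with the data listed in Table 1. All points lie in the plane, and $\|\cdot\|$ is the Euclidean norm.

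| Symbol | Meaning |
|---|---|
| $q_j$ | Location of target point $j\in T=\{1,\dots,n\}$ |
| $p_o,\ p_f$ | Origin and destination, possibly equal |
| $V_c,\ V_v$ | Maximum speeds of the Carrier and the Vehicle, $0<V_c\le V_v$ |
| $a$ | Autonomy of the Vehicle, $a>0$ |
| $R$ | Shorthand for $a(V_v+V_c)/2$ |

**Table 1** Parameters

A solution consists of an order of the target points together with a take-off point $s_j$ and a landing point $\ell_j$ for each $j\in T$. The travel times of the Carrier and the Vehicle during the visit to $j$, and the duration of that visit, are

$$
t_j^c=\frac{\|s_j-\ell_j\|}{V_c},\qquad
t_j^v=\frac{\|s_j-q_j\|+\|q_j-\ell_j\|}{V_v},\qquad
t_j=\max\{t_j^c,t_j^v\}. \tag{1}
$$

The solution is feasible if $t_j\le a$ for all $j\in T$. Whenever an order is fixed, we number the target points in that order and put $\ell_0=p_o$ and $s_{n+1}=p_f$. The mission time, which is to be minimized, is

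$$
z=\frac{1}{V_c}\sum_{j=0}^{n}\|\ell_j-s_{j+1}\|+\sum_{j=1}^n t_j. \tag{2}
$$

DEFINITION 1. At target point $j$, the Vehicle *waits* if $t_j^v<t_j^c$, the Carrier *waits* if $t_j^c<t_j^v$, and the two are *synchronized* if $t_j^c=t_j^v$. The target point is *saturated* if $t_j^c=t_j^v=a$.

In the terminology of EY, saturation means full autonomy together with perfect synchronization.

DEFINITION 2. An arc between target points $i$ and $j$ is *long* if $\|q_i-q_j\|\ge 2R$. The arc from the origin to $j$ is *long* if $\|p_o-q_j\|\ge R$, and the arc from $j$ to the destination is *long* if $\|q_j-p_f\|\ge R$.

An order assigns one entering arc and one leaving arc to each target point.

### 2.2. Structural Properties

The first lemma bounds the reach of the Vehicle. It is due to EY (Proposition 2 and Corollary 3), who state it for optimal solutions.

LEMMA 1. *In every feasible solution, $\|s_j-q_j\|\le R$ and $\|\ell_j-q_j\|\le R$ for all $j\in T$. If either inequality holds with equality, then $j$ is saturated.*

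*Proof.* The triangle inequality gives

$$
2\|s_j-q_j\|\le \|s_j-q_j\|+\|q_j-\ell_j\|+\|\ell_j-s_j\|=V_vt_j^v+V_ct_j^c\le 2R. \tag{3}
$$

The last inequality is strict unless $t_j^v=t_j^c=a$. The same argument applies to $\ell_j$. □

For each order, the feasible set is therefore bounded. It is also closed, and it contains the solution with $s_j=\ell_j=q_j$ for all $j$. Hence an optimal solution exists.

The second lemma is the extremal argument.

LEMMA 2. *Given a feasible solution and $j\in T$, one can change $s_j$ and $\ell_j$ alone, preserving feasibility and without increasing $z$, so that $j$ is saturated or $s_j=\ell_{j-1}$.*

*Proof.* Put $A=\ell_{j-1}$ and $B=s_{j+1}$, and drop the index $j$. The part of (2) that depends on $(s,\ell)$ is

$$
F(s,\ell)=\frac{\|A-s\|}{V_c}+t+\frac{\|\ell-B\|}{V_c}.
$$

Let $K$ be the set of pairs $(s,\ell)$ for which $t\le a$ and $F$ is at most its value in the given solution. This set is nonempty and compact. Choose a pair in $K$ that minimizes $\|A-s\|$, and suppose that $s\ne A$ and that the target point is not saturated.

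Move $s$ toward $A$ by a small distance $\delta>0$. This reduces the first term of $F$ by $\delta/V_c$. Treat $\ell$ according to which vehicle waits before the move.

**Case 1: $t^v<t^c$.** Translate $\ell$ by the same vector as $s$. Then $t^c$ is unchanged, and $t^v$ stays below it for small $\delta$. Thus $t$ is unchanged, and the last term of $F$ grows by at most $\delta/V_c$.

**Case 2: $t^c<t^v$.** Here $\ell\ne q$, since $\ell=q$ and $V_c\le V_v$ would give $t^v\le t^c$. Move $\ell$ toward $q$ by $\delta$. The outward flight grows by at most $\delta$ and the return flight shrinks by $\delta$, so $t^v$ does not increase. For small $\delta$, the time $t^c$ stays below the old value of $t^v$. Thus $t$ does not increase, and the last term of $F$ grows by at most $\delta/V_c$.

**Case 3: $t^c=t^v<a$.** Leave $\ell$ in place. Since $V_c\le V_v$, each of $t^c$ and $t^v$ grows by at most $\delta/V_c$. So does $t$, which stays below $a$ for small $\delta$.

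In every case $t\le a$ still holds and $F$ has not increased. The new pair therefore lies in $K$ and has a smaller value of $\|A-s\|$, a contradiction. □

The two lemmas give the main result.

THEOREM 1. *For every feasible solution, there is a feasible solution with the same order and no larger mission time in which every target point with a long entering arc or a long leaving arc is saturated. In particular, some optimal solution has this property.*

*Proof.* Suppose that the arc entering $j$ is long. Then $\|\ell_{j-1}-q_j\|\ge R$. For $j=1$ this is Definition 2, and for $j>1$ Lemma 1 gives

$$
\|\ell_{j-1}-q_j\|\ge\|q_{j-1}-q_j\|-\|\ell_{j-1}-q_{j-1}\|\ge 2R-R=R.
$$

Apply Lemma 2. If the outcome is $s_j=\ell_{j-1}$, then $\|s_j-q_j\|\ge R$, and $j$ is saturated by Lemma 1. So $j$ is saturated in either outcome.

If the arc leaving $j$ is long, apply the same argument to the reversed mission. Reversing the order, exchanging $p_o$ with $p_f$, and exchanging each $s_i$ with $\ell_i$ leave (1) and (2) unchanged.

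Finally, saturating $j$ changes only $s_j$ and $\ell_j$, so it does not affect the saturation of any other target point. We may therefore treat the target points one after another. □

We now recover the two statements of EY.

COROLLARY 1 (Propositions 3 and 4 of EY). *There is an optimal solution in which the Vehicle uses its full autonomy, and is synchronized with the Carrier, at every target point $j$ that satisfies one of the following conditions:*

*(i) $\|p_o-q_j\|\ge R$, $\|p_f-q_j\|\ge R$, and $\|q_i-q_j\|\ge 2R$ for all $i\in T\setminus\{j\}$;*

*(ii) the arcs entering and leaving $j$ in that solution are both long.*

*Proof.* Condition (i) implies (ii) for every order, and (ii) is covered by Theorem 1. □

This completes the proof of the full autonomy property. It uses no property of the Euclidean plane beyond those of a finite-dimensional normed space, so it holds in every such space.

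### 2.3. Synchronization

Lemma 1 of EY asserts that the Carrier does not wait in any optimal solution. Their Proposition 1 and Corollary 1 assert that some optimal solution is synchronized at all target points. The next result contradicts all three statements. It also shows that, when $V_c<V_v$, Theorem 1 fails if the threshold $R$ for arcs at the origin and the destination is lowered.

PROPOSITION 1. *Let $V_c<V_v$, $n=1$, and $p_o=p_f=p$, and suppose that $D=\|p-q_1\|$ satisfies $0<D<R$. Then the Carrier waits in every optimal solution.*

*Proof.* Drop the index. In a feasible solution, let $u=V_vt^v\in[0,V_va]$ be the length of the flight, and let $w=\|p-s\|+\|\ell-p\|$. The closed path $p,s,q,\ell,p$ has length $u+w\ge 2D$. Hence

$$
z\ \ge\ \frac{w}{V_c}+\frac{u}{V_v}\ \ge\ g(u):=\frac{\max\{2D-u,0\}}{V_c}+\frac{u}{V_v}. \tag{4}
$$

The function $g$ strictly decreases on $[0,2D]$ and strictly increases afterwards. Its unique minimizer on $[0,V_va]$ is therefore $m=\min\{2D,V_va\}$. The value $z=g(m)$ is attained by placing $s=\ell$ on the segment from $p$ to $q$, at distance $m/2$ from $q$.

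By (4), every optimal solution thus has $u=m$ and $w=2D-m$. It follows that $V_ct^c=\|s-\ell\|\le w=2D-m$. If $m=2D$, then $t^c=0<t^v$. If $m=V_va$, then $V_ct^c<2R-V_va=V_ca$, so $t^c<a=t^v$. □

For example, take $V_c=1$, $V_v=5$, $a=1$, $p_o=p_f=(0,0)$, and $q_1=(1,0)$. In the unique optimal solution, the Vehicle takes off and lands at the origin, so $t_1^c=0$ and $t_1^v=2/5$.

The gap in the proof of Lemma 1 of EY arises when the take-off point is moved toward the target point. A move of length $\delta$ saves $\delta/V_v$ in flight time, but it can delay the take-off by the larger amount $\delta/V_c$.

What remains true is that the Vehicle need never wait, and that the Carrier need wait only when the Vehicle takes off from the origin or from the preceding landing point.

PROPOSITION 2. *There is an optimal solution such that, for every $j\in T$,*

*(i) $j$ is saturated if its entering arc or its leaving arc is long,*

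*(ii) $t_j^c\le t_j^v$, and*

*(iii) $t_j^c=t_j^v$ if $s_j\ne\ell_{j-1}$.*

*Proof.* Start from an optimal solution given by Theorem 1 and process $j=1,\dots,n$ in turn. If $j$ is saturated, do nothing. Otherwise apply Lemma 2, after which (iii) holds at $j$.

If now $t_j^v<t_j^c$, slide $s_j$ toward $\ell_j$, as in the proof of Proposition 1 of EY. At $s_j=\ell_j$ we would have $t_j^c=0\le t_j^v$, so by continuity the two times agree after some distance $d$. At that point $t_j$ has decreased by $d/V_c$, while $\|\ell_{j-1}-s_j\|$ has increased by at most $d$. The solution remains feasible and optimal, and (ii) and (iii) hold at $j$.

Saturated target points are never modified, and later steps change none of $\ell_{j-1}$, $s_j$, and $\ell_j$. Hence (i)–(iii) hold at the end. □

## 3. Optimality Cuts

For a solution and a target point $j$, let $y_j^-$ equal 1 if the arc entering $j$ is long and 0 otherwise. Define $y_j^+$ in the same way for the leaving arc. In a formulation with routing variables, these are the sums of the variables of the long arcs into and out of $j$, respectively.

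PROPOSITION 3. *There is an optimal solution that satisfies, for every $j\in T$,*

$$
t_j\ge a\,y_j^-,\qquad t_j\ge a\,y_j^+, \tag{5}
$$

$$
\|s_j-q_j\|+\|\ell_j-q_j\|=V_vt_j, \tag{6}
$$

$$
\min\{\|s_j-q_j\|,\|\ell_j-q_j\|\}\ge \tfrac12(V_v-V_c)\,t_j. \tag{7}
$$

*Proof.* Take the solution of Proposition 2. Part (i) gives (5) and part (ii) gives (6). By (3) and its counterpart for $\ell_j$, each term on the left of (6) is at most $(V_v+V_c)t_j/2$. Subtracting this bound from (6) gives (7). □

The cuts (38)–(41) of EY can be written as $t_j\ge a(y_j^-+y_j^+-1)$. The degree constraints give $y_j^-,y_j^+\le 1$ even in the continuous relaxation, so (5) implies these cuts. Relations (6) and (7) give their Corollary 2. They also give their cuts (42)–(46), once the auxiliary variables are set to the two flight distances. All of these cuts are thus simultaneously valid, despite Proposition 1.

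## 4. Conclusions

We have derived the full autonomy property by moving a take-off point backward for as long as this costs nothing. The move can be blocked only by reaching the preceding landing point (or the origin), or by a synchronized flight of maximum length. Along a long arc, the first event implies the second. The argument needs only one long arc at a target point, and it does not rely on synchronization at all target points, which can fail. We have not tested the computational effect of the one-sided cuts (5).
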